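\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Which Minima Does Adam Select with a Small Constant Learning Rate?\\ Large Deviations on a Box and the Role of the Noise Tail}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We determine, on the exponential scale, the long-run distribution of Adam on box-constrained nonconvex problems as its constant learning rate tends to zero. The moment parameters stay fixed, and no running maximum is added. We assume nondegenerate stochastic gradients with moments of all orders, and a finiteness condition on the mean dynamics. Exponential moments are not needed. For symmetric noise and finitely many stationary points, the finiteness condition holds and the last iterate concentrates on local minimizers. For additive noise with independent, identically distributed symmetric coordinates, we identify the selected minimizers in two regimes. If the noise dominates the gradient, they are global minimizers. If the gradient dominates and the noise has tail $\exp(-(1+o(1))t^q)$, then among radial wells of a common shape on a plateau, Adam selects the well that maximizes $\text{depth}^q\times\text{width}^{1-q}$. Thus, in this second regime, Gaussian noise favors sharp wells and noise with $q<1$ favors wide ones, and in either case the selected well can be arbitrarily shallow.

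\section{Introduction}

Adam \cite{adam} is often run with a constant learning rate on losses with many local minima. Two questions arise. Does the method approach the stationary points, and which of them does it favor?

Iiduka \cite{iiduka} studied the first question for constrained problems with a continuously differentiable objective. He bounded a variational measure of stationarity by $O(\alpha)+O(\beta)$ along a subsequence, where $\alpha$ is the constant learning rate and $\beta$ is the momentum parameter. His analysis needs a nondecreasing preconditioner, so it applies to Adam only after the running maximum of AMSGrad \cite{reddi} is inserted. Adam itself reaches a neighborhood of the stationary points when its second-moment parameter is close to one \cite{barakat,zhang}, but it generally does not converge at a constant learning rate \cite{dgj}. With fixed moment parameters, its mean dynamics follow a vector field that differs from the gradient \cite{dj}, and symmetry of the noise matters for the location of the zeros of that field \cite{symmetry}.

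For stochastic gradient descent (SGD), the second question was answered by Azizian, Iutzeler, Malick, and Mertikopoulos \cite{azizian}. The long-run distribution concentrates on the minimizers of an energy of Freidlin--Wentzell type \cite{fw}. For Adam, experiments associate large batches with sharp minima \cite{keskar}, and escape from minima has been studied through stochastic differential equation models \cite{zhou,xie}. Recent work treats invariant laws of a continuous-time model \cite{nystrom} and residence near equilibria for AdamW \cite{residence}. To our knowledge, the energy of the actual Adam recursion with fixed moment parameters has not been determined.

Our first contribution is to determine this energy for problems on a box, under the assumptions in Sections \ref{sec:2} and \ref{sec:3} (Theorem \ref{thm:1}). We obtain a large deviation upper bound for the last iterate and a matching lower bound for time averages. The same energy governs logarithmically diminishing learning rates (Theorem \ref{thm:2}). The noise may depend on the current point, and it need not have a density or an exponential moment.

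The second contribution concerns stationarity. For symmetric noise and a finite stationary set, the last iterate concentrates on local minimizers as $\alpha\to0$. No error term in $\beta$ remains (Proposition \ref{prop:1}).

The third contribution is a pair of selection laws for additive noise with independent, identically distributed (i.i.d.) symmetric coordinates (Theorem \ref{thm:3} and Proposition \ref{prop:2}). When the gradient is weak relative to the noise, the energy is asymptotically proportional to the loss. When it is strong and the noise has tail exponent $q$, a radial well of depth $D$ and width $r$ has a barrier asymptotically proportional to $D^qr^{1-q}$. Hence, a change in the signal-to-noise ratio alone can move Adam from a global minimizer to a sharper and worse one, even under isotropic Gaussian noise.

Section \ref{sec:2} states the problem, and Section \ref{sec:3} gives the algorithm and the main results. Section \ref{sec:4} solves a family of examples. Section \ref{sec:5} concludes, and Section \ref{sec:6} contains the proofs.

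\section{Nonconvex Stochastic Optimization on a Box}\label{sec:2}

Products, quotients, absolute values, and square roots of vectors are taken coordinatewise. We write $P_X$ for the projection onto $X$ and $N_X(x)$ for the normal cone. Open and closed subsets of $X$ refer to its relative topology.

\medskip\noindent\textbf{Problem:} Minimize $f$ over $X$, where
\begin{enumerate}
\item[(A1)] $X\subset\R^d$ is a product of nondegenerate compact intervals;
\item[(A2)] $f\colon\R^d\to\R$ is continuously differentiable.
\end{enumerate}
Let $f^\star:=\min_Xf$, and let $X^\star:=\{x\in X\colon-\nabla f(x)\in N_X(x)\}$ be the stationary set. Fix the stabilizer $\epsilon>0$ of Adam. The measurable stochastic gradient $\G$ is subject to the following conditions.
\begin{enumerate}
\item[(C1)] The samples $\xi_0,\xi_1,\ldots$ are independent copies of a random element $\xi$.
\item[(C2)] $\G(\cdot,\xi)$ is continuous on $X$, and $\E[\G(x,\xi)]=\nabla f(x)$.
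\item[(C3)] $Y(\xi):=\max_{x\in X}\|\G(x,\xi)\|$ has finite moments of all orders.
\item[(C4)] For all $x\in X$ and $p\ne0$, the inequality $\ip{p}{\G(x,\xi)/(|\G(x,\xi)|+\epsilon)}>0$ holds with positive probability.
\end{enumerate}
Condition (C3) allows bounded, Gaussian, Weibull, and lognormal noise. Condition (C4) holds if, at each point, every sign pattern of $\G$ has positive probability.

\section{The Algorithm and Its Long-Run Distribution}\label{sec:3}

\begin{algorithm}
\caption{Adam on a box}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $\alpha_n>0$, $\beta\ge0$, $\beta^2<\delta<1$, $\gamma\in[0,1)$, $\epsilon>0$, $x_0\in X$
\STATE $m_{-1}:=0$, $v_{-1}:=0$
\FOR{$n=0,1,\ldots$}
\STATE $g_n:=\G(x_n,\xi_n)$
\STATE $m_n:=\beta m_{n-1}+(1-\beta)g_n$, \quad $v_n:=\delta v_{n-1}+(1-\delta)g_n^2$
\STATE $\displaystyle x_{n+1}:=P_X\Big(x_n-\alpha_n\frac{m_n/(1-\gamma^{n+1})}{\sqrt{v_n/(1-\delta^{n+1})}+\epsilon}\Big)$
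\ENDFOR
\end{algorithmic}
\end{algorithm}

The usual choice $\beta=\gamma=0.9$, $\delta=0.999$ is allowed. On a box, $P_X$ is also the projection in every diagonal metric.

We first define the energy. Given $g_0,g_1,\ldots$, compute $m_k,v_k$ by step 4 from zero initial values, and put $u_k:=m_k/(\sqrt{v_k}+\epsilon)$. For $g_k=\G(x,\xi_k)$ with $x$ held fixed, let
\begin{equation}\label{Lambda}
\Lambda_K(x,p):=\frac1K\log\E\exp\Big\langle p,\sum_{k<K}u_k\Big\rangle,\qquad
\Lambda:=\lim_{K\to\infty}\Lambda_K,\qquad a(x):=\lim_{k\to\infty}\E[u_k].
\end{equation}
Lemma \ref{lem:2} shows that the limits exist and that
\[
L(x,w):=\sup_p\{\ip pw-\Lambda(x,p)\}\ge0
\]
vanishes exactly at $w=a(x)$. Up to sign, $a$ is the Adam vector field of \cite{dj}.

A \emph{path} is a pair $(\phi,w)$ on an interval $[0,T]$, with $\phi$ absolutely continuous and $X$-valued and $w$ integrable, such that
\begin{equation}\label{path}
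\dot\phi+w\in-N_X(\phi)\quad\text{almost everywhere}.
\end{equation}
Its \emph{cost} is $\int_0^TL(\phi,w)\,dt$. Let $V(x,y)$ be the infimum of the costs of paths from $x$ to $y$ of any duration. A set used as an argument of $V$ indicates an infimum over that set.

\medskip\noindent\textbf{Assumption:}
\begin{enumerate}
\item[(A3)] There are disjoint nonempty compact sets $Z_1,\ldots,Z_J\subset X$, with union $Z$, such that (i) $V=0$ on each $Z_i\times Z_i$, and (ii) every zero-cost path on $[0,\infty)$ comes arbitrarily close to $Z$.
\end{enumerate}
This is a form of the finiteness condition in \cite[Chapter 6]{fw}. Proposition \ref{prop:1} gives sufficient conditions in terms of $f$ and $\G$.

Put $V_{ij}:=V(Z_i,Z_j)$. Let $T_i$ be the least total weight of a spanning tree on $\{1,\ldots,J\}$ directed toward $i$, where the edge $j\to k$ has weight $V_{jk}$. The \emph{energy} $U$ and the \emph{selected set} $X^\sharp$ are given by
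\begin{equation}\label{energy}
W_i:=T_i-\min_jT_j,\qquad U(x):=\min_i\{W_i+V(Z_i,x)\},\qquad X^\sharp:=\{x\colon U(x)=0\}.
\end{equation}
The function $U$ is continuous by Lemma \ref{lem:3}, and its minimum is zero.

\subsection{Constant learning rate rule}

\begin{thm}\label{thm:1}
Suppose that (A1)--(A3) and (C1)--(C4) hold. There is $C_0>0$ such that Algorithm \ref{algo:1} with $\alpha_n=\alpha$ satisfies, for all closed $F\subset X$ and open $O\subset X$,
\begin{align*}
\limsup_{\alpha\to0}\ \alpha\log\sup_{n\ge e^{C_0/\alpha}}\PP(x_n\in F)&\le-\inf_FU,\\
\liminf_{\alpha\to0}\ \alpha\log\inf_{n\ge e^{C_0/\alpha}}\frac1n\sum_{k=n}^{2n-1}\PP(x_k\in O)&\ge-\inf_OU.
\end{align*}
\end{thm}

To relate $X^\sharp$ to the objective, we use the following condition.
\begin{enumerate}
\item[(A4)] $X^\star$ has finitely many connected components, and any two points of a component are joined by a Lipschitz curve within it.
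\end{enumerate}
It holds, for example, when $X^\star$ is finite or $f$ is semialgebraic.

\begin{prop}\label{prop:1}
Suppose that (A1), (A2), and (C1)--(C4) hold and that every coordinate of $\G(x,\xi)-\nabla f(x)$ has a symmetric law for each $x$. Suppose also that either $X^\star$ is finite, or (A4) holds and the coordinates of $\G(x,\xi)$ are independent for each $x$. Then (A3) holds with the components of $X^\star$, and every point of $X^\sharp$ is a local minimizer of $f$ over $X$. In particular, for $\alpha_n=\alpha$,
\begin{equation}\label{gap}
\lim_{\alpha\to0}\limsup_{n\to\infty}\E\Big[\max_{x\in X}\ip{x_n-x}{\nabla f(x_n)}\Big]=0.
\end{equation}
\end{prop}

\subsection{Diminishing learning rate rule}

\begin{thm}\label{thm:2}
Under the assumptions of Theorem \ref{thm:1}, let $\alpha_n$ decrease to zero, with $\alpha_{2n}/\alpha_n\to1$ and $\alpha_n\log n\ge C_0$ for large $n$. Then, for closed $F$ and open $O$,
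\[
\limsup_{n\to\infty}\alpha_n\log\PP(x_n\in F)\le-\inf_FU,\qquad
\liminf_{n\to\infty}\alpha_n\log\frac1n\sum_{k=n}^{2n-1}\PP(x_k\in O)\ge-\inf_OU.
\]
In particular, the distance from $x_n$ to $X^\sharp$ tends to zero in probability.
\end{thm}

\subsection{Selection laws}

Consider the objective $\lambda f$ with the stochastic gradient
\begin{equation}\label{additive}
\G(x,\xi)=\lambda\nabla f(x)+\xi .
\end{equation}
The coordinates of $\xi$ are independent copies of a symmetric variable $\zeta$ that has all moments and is not almost surely zero. The parameter $\lambda>0$ is a signal-to-noise ratio: the same iterates arise from the gradient $\nabla f+\xi/\lambda$ and the stabilizer $\epsilon/\lambda$. Write $U_\lambda$ and $X^\sharp_\lambda$ for the energy and the selected set.

For a periodic sequence $(g_k)_{k\in\mathbb Z}$ of nonzero real numbers, put
\[
u^0_k:=\frac{(1-\beta)\sum_{r\ge0}\beta^rg_{k-r}}{\sqrt{(1-\delta)\sum_{r\ge0}\delta^rg_{k-r}^2}}.
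\]
Taking the supremum over all such sequences and their periods $K$, define
\begin{equation}\label{psiq}
\psi_q(b,p):=\sup\frac1K\sum_{k=0}^{K-1}\big(p\,u_k^0-|g_k-b|^q\big)\qquad(b,p\in\R,\ q>0).
\end{equation}

\begin{thm}\label{thm:3}
Suppose that (A1), (A2), (A4), (C1), and \eqref{additive} hold.
\begin{enumerate}
\item[(i)] There is $\kappa_0>0$, depending only on $\beta,\delta,\epsilon$ and the law of $\zeta$, such that
\[
\lambda^{-1}U_\lambda\to\kappa_0(f-f^\star)\quad\text{uniformly as }\lambda\to0.
\]
For all sufficiently small $\lambda$, the set $X^\sharp_\lambda$ consists of global minimizers.
\item[(ii)] Suppose that $t^{-q}\log\PP(|\zeta|>t)\to-1$ as $t\to\infty$, where $q>0$. Then $\lambda^{-q}U_\lambda\to U^{(q)}$ uniformly as $\lambda\to\infty$. Here $U^{(q)}$ is the energy \eqref{energy} obtained from $\Lambda(x,p)=\sum_i\psi_q(\partial_if(x),p_i)$ and the components of $X^\star$. If $d=1$, then
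\begin{equation}\label{one}
U^{(q)}=\kappa_q\big(\Phi_q-\min_X\Phi_q\big),\qquad \Phi_q'=\operatorname{sign}(f')\,|f'|^q,
\end{equation}
where $\kappa_q\in(0,1]$ depends only on $\beta,\delta,q$.
\end{enumerate}
\end{thm}

\subsection{Comparison with existing results}

The bound in \cite[Theorem 3.1]{iiduka} concerns one comparison point at a time and a subsequence of iterates. In \eqref{gap}, the maximum over comparison points is inside the expectation, all late iterates are covered, and $\beta$ is fixed. In return, we assume more about $X$, the noise, and the stationary set.

Theorem \ref{thm:1} is the counterpart for Adam of the results in \cite{azizian}, and Theorem \ref{thm:2} is a counterpart of annealing by stochastic approximation \cite{kushner}. For SGD with isotropic Gaussian noise, the energy is proportional to $f-f^\star$ at every noise level. Theorem \ref{thm:3} shows that Adam recovers this law when the signal is weak and can depart from it when the signal is strong. A preference for wide minima is known for truncated SGD under power-law noise \cite{wang}. Part (ii) treats a different range of tails, within which the preference reverses.

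Several tools in the proofs are classical. Large deviations for averaged and constrained recursions go back to \cite[Chapter 7]{fw} and \cite{dk}, and the tree formula comes from \cite[Chapter 6]{fw}. Puhalskii \cite{puhalskii} identified the rate function of invariant measures by balancing fluxes across cuts. We apply that idea to stopped occupation times, which gives a bound at a single iteration without an ergodicity assumption.

\section{An Exactly Solvable Family of Landscapes}\label{sec:4}

Let $\chi\in C^1([0,\infty))$ satisfy $\chi(0)=-1$, $\chi'(0)=0$, $\chi'>0$ on $(0,1)$, and $\chi=0$ on $[1,\infty)$. Take finitely many disjoint closed balls in the interior of $X$, with centers $c_j$ and radii $r_j$, and depths $D_j>0$. Put
\begin{equation}\label{wells}
f(x):=\sum_jD_j\,\chi\big(\|x-c_j\|/r_j\big).
\end{equation}

\begin{prop}\label{prop:2}
Let $f$ be given by \eqref{wells}, in any dimension, and let the noise be as in Theorem \ref{thm:3}(ii). If $j$ uniquely maximizes $D_j$, then $X_\lambda^\sharp=\{c_j\}$ for all sufficiently small $\lambda$. If $j$ uniquely maximizes $D_j^q\,r_j^{1-q}$, then $X_\lambda^\sharp=\{c_j\}$ for all sufficiently large $\lambda$.
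\end{prop}

Neither criterion depends on $\beta$, $\delta$, or $\epsilon$. For three wells with $(D,r)=(1,1)$, $(1/2,1/10)$, and $(1/2,10)$, the outcome is as follows.

\begin{center}
\begin{tabular}{l|ll}\hline
Tail exponent & Small $\lambda$ & Large $\lambda$\\\hline
$q=2$ (Gaussian) & deepest well & narrowest well\\
$q=1$ (Laplace) & deepest well & deepest well\\
$q=1/2$ (Weibull) & deepest well & widest well\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:5}

Under (A1)--(A3) and (C1)--(C4), the energy \eqref{energy} describes the long-run distribution of Adam with a small learning rate. For additive i.i.d. symmetric noise, the selected minima depend on the signal-to-noise ratio and on the tail of the noise.

These results are asymptotic. They concern exponentially long runs, and $\alpha$ tends to zero with $\beta,\delta,\epsilon$, and $\lambda$ fixed. Power-law noise is not covered. Under such noise, a single gradient can affect order $1/\alpha$ later steps with a probability that matters on our exponential scale.

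\section{Proofs}\label{sec:6}

The positive constants $c,C$ may change from line to line. They do not depend on $\alpha$ or on the block length $K$. We write $Y_k:=Y(\xi_k)$.

\subsection{The memory of Adam}

Let $\bar u:=(1-\beta)/\sqrt{(1-\delta)(1-\beta^2/\delta)}$. By the Cauchy--Schwarz inequality, step 4 preserves the relation $|m|\le\bar u\sqrt v$. All states below satisfy it. For two such states,
\begin{equation}\label{lip}
|u|\le\bar u,\qquad |u-u'|\le\big(|m-m'|+\bar u\,|\sqrt v-\sqrt{v'}|\big)/\epsilon .
\end{equation}
Each coordinate of $\sqrt v$ is a weighted $\ell^2$ norm of past gradients, so the triangle inequality applies to it.

\begin{lem}\label{lem:1}
Run step 4 for $nK$ steps, $K\ge4$, from a state with $\sqrt{v_{-1}}\le R$, where $R\ge1$. Suppose that $\|g_k\|\le Y_k$ and that $\|g_k-\G(y_j,\xi_k)\|\le\omega_k$ on the block $jK\le k<(j+1)K$, where $y_j\in X$. On each block, let $\tilde u_k$ be computed from the gradients $\G(y_j,\xi_k)$, starting from zero moments. Then
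\[
\sum_{k<nK}\|u_k-\tilde u_k\|\le C(1+\log R)+\sum_{k<nK}\big(\Delta_K(\xi_k)+CK\min\{1,\omega_k\}\big),
\]
where $\Delta_K:=C\big(K^{-1/2}+1_{\{Y>\sqrt K\}}\log Y\big)$.
\end{lem}

\begin{proof}
Call $k$ exceptional if $R\delta^{(k+1)/4}>\sqrt K$, or if $Y_i\delta^{(k-i)/4}>\sqrt K$ for some $i\le k$. The number of exceptional steps is at most $C(1+\log R)+C\sum_i1_{\{Y_i>\sqrt K\}}\log Y_i$. Each contributes at most $C$.

Suppose that $k$ is not exceptional and is the $r$th step of its block. Since $\beta<\sqrt\delta$, the initial state and the earlier blocks contribute at most $C\sqrt K\delta^{r/4}$ to $m_k$ and $\sqrt{v_k}$. By \eqref{lip},
\[
\|u_k-\tilde u_k\|\le C\sqrt K\delta^{r/4}+C\sum_{i\text{ in the block}}\min\{1,\omega_i\}.
\]
Summation proves the claim.
\end{proof}

By (C3) and dominated convergence,
\begin{equation}\label{theta}
\vartheta_K(t):=\log\E e^{t\Delta_K}\to0\quad(K\to\infty)\quad\text{for every }t\ge0.
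\end{equation}
Call a function $\Lambda$ on $X\times\R^d$ \emph{admissible} if it is continuous, convex in $p$, and satisfies $\Lambda(x,0)=0$ and $\Lambda(x,p)\ge c\|p\|-C$.

\begin{lem}\label{lem:2}
Under (A1), (A2), and (C1)--(C4), $\Lambda_K$ converges locally uniformly to an admissible $\Lambda$. The field $a$ exists and is continuous, and $L(x,w)=0$ if and only if $w=a(x)$.
\end{lem}

\begin{proof}
Reversing the order of the samples and using bounded convergence gives
\begin{equation}\label{field}
a(x)=\E\Bigg[\frac{(1-\beta)\sum_{r\ge0}\beta^r\G(x,\xi_r)}{\sqrt{(1-\delta)\sum_{r\ge0}\delta^r\G(x,\xi_r)^2}+\epsilon}\Bigg].
\end{equation}
The series converge uniformly in $x$ almost surely, so $a$ is continuous.

Each $\Lambda_K$ is continuous, convex in $p$, and $\bar u\sqrt d$-Lipschitz in $p$. Apply Lemma \ref{lem:1} with $y_j=x$ and $\omega_k=0$. H\"older's inequality with conjugate exponents $s,s'$ gives
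\begin{equation}\label{holder}
\Lambda_{nK}(x,p)\le\tfrac1s\Lambda_K(x,sp)+\tfrac1{s'}\vartheta_K(s'\|p\|)+C\|p\|/(nK),
\end{equation}
and the same bound with $\Lambda_{nK}$ and $\Lambda_K$ exchanged. An incomplete block changes the sum in \eqref{Lambda} by at most $CK$. Thus,
\[
\limsup_{N\to\infty}\sup_{x,\ \|p\|\le P}|\Lambda_N-\Lambda_K|\le C(s-1)P+\vartheta_K(s'P).
\]
Letting $K\to\infty$ and then $s\downarrow1$ proves local uniform convergence.

By \eqref{holder}, the directional derivative of $\Lambda(x,\cdot)$ at zero in the direction $p$ is at most $\ip p{K^{-1}\sum_{k<K}\E u_k}+\|p\|\E\Delta_K$. This tends to $\ip p{a(x)}$. Hence, the subdifferential at zero, which is the zero set of $L(x,\cdot)$, equals $\{a(x)\}$.

Finally, fix $x$ and a unit vector $p$. By (C4), the support of $\G(x,\xi)$ contains a point $g$ with $\ip p{g/(|g|+\epsilon)}=3c>0$. If all gradients lie in a small open ball about $g$, then $u_k$ is within $c$ of $g/(|g|+\epsilon)$ after a fixed number of steps. The ball has probability at least some $\pi>0$ at all points $x'$ near $x$. Therefore, $\Lambda(x',tp')\ge ct+\log\pi$ for all $t\ge0$ and all $(x',p')$ near $(x,p)$. Compactness gives the required lower bound.
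\end{proof}

\subsection{Paths and their costs}

On a box, \eqref{path} implies $\dot\phi_i\in\{-w_i,0\}$ almost everywhere. By monotonicity of the normal cone, $\phi(0)$ and $w$ determine $\phi$. The inclusion is equivalent to $\ip{\dot\phi+w}{y-\phi}\ge0$ for all $y\in X$. After integration over intervals, this inequality passes to limits in which $\phi$ converges uniformly and $\dot\phi,w$ converge weakly in $L^1$.

The same argument applies to a recursion $x_{k+1}=P_X(x_k-\alpha w_k)$ with uniformly bounded $w_k$, because $\ip{(x_{k+1}-x_k)/\alpha+w_k}{y-x_{k+1}}\ge0$. Let $\bar x$ and $\bar w$ be its linear and piecewise constant interpolants on the grid $k\alpha$. As $\alpha\to0$, every sequence $(\bar x,\bar w)$ has a subsequence converging to a path. Taking $w_k=a(x_k)$ shows that, for the function \eqref{Lambda}, a zero-cost path on $[0,\infty)$ starts at every point. Under (A3) and with Lemma \ref{lem:3}(b), this gives
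\begin{equation}\label{down}
V(x,Z)=0\qquad(x\in X).
\end{equation}

We define $L$, $V$, and (A3) for any admissible $\Lambda$ in the same way. A path is \emph{regular} if $w$ is bounded and there are $c',C'>0$ such that $\Lambda(\phi(t),p)-\ip p{w(t)}\ge c'\|p\|-C'$ for almost every $t$ and all $p$.

\begin{lem}\label{lem:3}
Let $\Lambda^j\to\Lambda$ locally uniformly, all of these functions being admissible. The constant sequence is allowed.
\begin{enumerate}
\item[(a)] The cost of a path is the supremum of $\int(\ip pw-\Lambda(\phi,p))\,dt$ over continuous $p$. Paths with bounded durations and bounded $\Lambda^j$-costs have a subsequence converging to a path whose $\Lambda$-cost is at most the lower limit of their costs.
\item[(b)] Any $x,y$ are joined by a regular path with cost and duration at most $C\|x-y\|$. Every path of finite cost can be replaced by a regular one with the same endpoints and an arbitrarily small increase in cost.
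\item[(c)] Under (A3)(ii), for all $r,B>0$ there is $T$ such that every path of duration $T$ staying at distance at least $r$ from $Z$ costs more than $B$.
\item[(d)] If $\Lambda$ satisfies (A3), then $V^j\to V$ uniformly.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In the definition of $L$, maximize over the first $n$ points of a dense sequence beginning with zero. The maximizer can be chosen as a simple function of $t$, which can be approximated boundedly almost everywhere by continuous functions. Monotone convergence proves the formula. For every measurable set $E$ and every $P>0$,
\[
P\int_E\|w\|\,dt\le\text{cost}+|E|\max_{x,\ \|p\|\le P}\Lambda^j(x,p).
\]
Thus, $w$ and $\dot\phi$ are uniformly integrable, which gives compactness. The formula gives lower semicontinuity.

(b) With the constants in the definition of admissibility, $L(x,w)\le C$ for $\|w\|\le c$. A segment traversed at speed $c/2$ proves the first claim. For the second, multiply the velocity and $w$ by a factor $\theta(t)>0$ and reparametrize time accordingly. The new cost is $\int L(\phi,\theta w)/\theta\,dt$. Take $\theta=1-\eta$ where $L(\phi,w)\le B$, and $\theta=\min\{1,c/(2\|w\|)\}$ elsewhere. On the first set, $w$ is bounded and
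\[
\Lambda(\phi,p)-\ip p{\theta w}\ge\eta\Lambda(\phi,p)-B.
\]
On the second set, $\|\theta w\|\le c/2$. Hence, the new path is regular. By convexity, the cost increases by at most $CT\eta/(1-\eta)+C\int_{\{L>B\}}(1+\|w\|)\,dt$, which can be made arbitrarily small.

(c) Otherwise, subdivision would give arbitrarily long such paths with arbitrarily small costs. By (a) and a diagonal argument, they would have a zero-cost limit on $[0,\infty)$, contrary to (A3)(ii).

(d) Convexity and local uniform convergence give common admissibility constants for large $j$. By (b) and the triangle inequality, the functions $V^j$ are then uniformly Lipschitz, so pointwise convergence suffices. Along a regular path, the suprema defining $L^j$ are attained in a fixed ball for large $j$. Hence, $L^j\to L$ uniformly along that path, and $\limsup V^j\le V$.

Conversely, take nearly optimal paths for $V^j(x,y)$ and disjoint closed $r$-neighborhoods of the sets $Z_i$. Successively delete the part between the first entrance into a neighborhood and the last visit to it. At most $J+1$ pieces remain, all at distance at least $r$ from $Z$. Their durations are bounded by (a) and (c). Pass to their limits, and reconnect them at total cost at most $CJr$ using (A3)(i). This gives $V(x,y)\le\liminf V^j(x,y)+CJr$. Let $r\to0$.
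\end{proof}

We record two consequences of \eqref{energy}. The Markov chain tree theorem \cite[Chapter 6]{fw} states that the stationary weight of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed toward it, of the products of the rates. Apply it to the rates $e^{-V_{ij}/\alpha}$, equate the two stationary fluxes across a cut, and let $\alpha\to0$. For every nonempty proper $A\subset\{1,\ldots,J\}$, we obtain
\begin{equation}\label{balance}
\Gamma(A):=\min_{i\in A,\ j\notin A}(W_i+V_{ij})=\min_{i\in A,\ j\notin A}(W_j+V_{ji}).
\end{equation}
Taking $A=\{i\}$ shows that $U=W_i$ on $Z_i$.

Next, if \eqref{down} holds, then
\begin{equation}\label{reversible}
V(x,y)-V(y,x)=\Phi(y)-\Phi(x)\ \text{ for all }x,y\quad\Longrightarrow\quad U=\Phi-\min_X\Phi .
\end{equation}
Indeed, reversing the branch from $j$ to the root $i$ of a tree gives $T_j-T_i=\Phi(Z_j)-\Phi(Z_i)$. Thus, $U(x)=\Phi(x)+V(x,Z)+\text{constant}$, and $\min U=0$.

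\subsection{Large deviations over a finite time}

Jensen's inequality gives $\E[v_{n,i}^s]\le\E[Y^{2s}]$ for all $s\ge1$. By (C3), Markov's inequality, and a diagonal argument, we can choose $R=R(\alpha)\to\infty$ such that $\alpha\log R\to0$ and
\begin{equation}\label{trunc}
\alpha\log\Big(\PP(Y>R)+\sup_n\PP\big(\max_i\sqrt{v_{n,i}}>R\big)\Big)\to-\infty,
\end{equation}
uniformly over runs of Algorithm \ref{algo:1}.

A \emph{truncated run} with parameters $(\alpha,\varrho)$ starts from a state with $\sqrt{v_{-1}}\le R$, uses $g_k=\G(x_k,\xi_k)1_{\{Y_k\le R\}}$ in step 4, and sets $x_{k+1}=P_X(x_k-\alpha w_k)$. Here $w_k$ is a function of $\xi_0,\ldots,\xi_k$ with $\|w_k-u_k\|\le\varrho$. Conditionally on the past, its continuation from any time is again a truncated run.

\begin{lem}\label{lem:4}
Fix $T$ and a sequence of truncated runs with $\alpha,\varrho\to0$.
\begin{enumerate}
\item[(a)] If $\mathcal P\subset C([0,T];X)$ is closed and all paths with $\phi\in\mathcal P$ cost at least $B$, then $\limsup\alpha\log\PP(\bar x\in\mathcal P)\le-B$.
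\item[(b)] If $(\phi,w)$ is regular, $x_0\to\phi(0)$, and $r>0$, then
\[
\liminf\alpha\log\PP(\|\bar x-\phi\|_\infty<r)\ge-\int_0^TL(\phi,w)\,dt.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Use $\lfloor T/(\alpha K)\rfloor$ blocks in Lemma \ref{lem:1}, with $y_j=x_{jK}$, and let $\mathcal E:=\alpha\sum_k\|w_k-\tilde u_k\|$. We may take $\omega_k$ to be $Y_k1_{\{Y_k>R\}}$ plus the modulus of continuity of $\G(\cdot,\xi_k)$ at distance $CK\alpha$. For fixed $K$, these variables are i.i.d. and tend to zero almost surely. Chernoff's bound gives
\[
\limsup\alpha\log\PP(\mathcal E>\eta)\le-t\eta+T\vartheta_K(t)\qquad(t,\eta>0).
\]
By \eqref{theta}, for every $\eta>0$,
\begin{equation}\label{approx}
\lim_{K\to\infty}\limsup\ \alpha\log\PP(\mathcal E>\eta)=-\infty.
\end{equation}
Let $S_j$ be the sum of $\tilde u_k$ over block $j$. Its conditional logarithmic moment generating function is $K\Lambda_K(y_j,\cdot)$. Hence, for bounded vectors $p_j$ determined before block $j$, the variable
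\[
\mathcal D:=\exp\sum_j\big(\ip{p_j}{S_j}-K\Lambda_K(y_j,p_j)\big)
\]
has mean one.

(a) Let $B'<B$. There are finitely many continuous functions $p$ such that, far enough along the sequence, every realization with $\bar x\in\mathcal P$ satisfies
\[
\int_0^T\big(\ip p{\bar w}-\Lambda(\bar x,p)\big)\,dt>B'
\]
for one of them. Otherwise, a dense sequence of functions $p$ and Lemma \ref{lem:3}(a) would produce a limit path in $\mathcal P$ of cost at most $B'$. Fix $\tau>0$ and set $p_j=p(jK\alpha)$. For small $\eta$, large $K$, and then small $\alpha$, the displayed inequality and $\mathcal E\le\eta$ imply $\alpha\log\mathcal D>B'-\tau$. Markov's inequality and \eqref{approx} prove (a).

(b) Fix $\tau\in(0,1)$. Choose $P$ such that $\Lambda(\phi(t),p)-\ip p{w(t)}\ge2$ for $\|p\|=P$. After decreasing $r$, we have, for all large $K$,
\[
|\Lambda_K(x,p)-\Lambda(y,p)|\le\tau\qquad(\|x-y\|\le r,\ \|p\|\le P).
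\]
Let $w_j^*$ be the average of $w$ over the time interval of block $j$. Let $p_j$ be the minimizer of least norm of $\Lambda_K(y_j,p)-\ip p{w_j^*}$ over $\|p\|\le P$. If $\|y_j-\phi(jK\alpha)\|<r/2$ and $\alpha$ is small, the minimizer is interior. In that case, $S_j$ has conditional mean $Kw_j^*$ under $d\tilde\PP:=\mathcal D\,d\PP$.

By compactness and uniqueness for \eqref{path}, there is $\eta>0$ with the following property, far enough along the sequence: if $\|\int_0^s(\bar w-w)\|\le3\eta$ for all $s\le t$, then $\|\bar x-\phi\|<r/2$ on $[0,t]$. Since $\mathcal D\le e^{CPT/\alpha}$, \eqref{approx} lets us fix $K$ so large that $\tilde\PP(\mathcal E>\eta)\to0$.

Center $S_j$ by its conditional $\tilde\PP$-mean and call the result $S_j^\circ$. The martingales $\alpha\sum S_j^\circ$ and $\alpha\sum\ip{p_j}{S_j^\circ}$ have variance $O(\alpha K)$. Thus, with $\tilde\PP$-probability tending to one, their maximal norms are at most $\min\{\eta,\tau\}$ and $\mathcal E\le\eta$. On this event, induction over the blocks gives $\|\bar x-\phi\|_\infty<r/2$ and
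\[
\alpha\log\mathcal D\le\int_0^TL(\phi,w)\,dt+(T+1)\tau .
\]
Changing the measure back and letting $\tau\to0$ proves (b).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}

Put $\Theta:=1+\max V+\max_iW_i$, $C_0:=4\Theta$, and $M:=\lceil e^{3\Theta/\alpha}\rceil$. Fix a nonempty closed set $F$, a nonempty open set $O$, and $0<\tau<1/(3J+1)$.

We can choose disjoint closed neighborhoods $\cN_i$ of $Z_i$ and a time $T$ with the following properties. Let $\ell:=\lfloor T/\alpha\rfloor$, and call $k$ a \emph{visit} with label $i$ if $x_k\in\cN_i$. For all truncated runs with sufficiently small $\alpha,\varrho$, conditionally on the past at any time $k$:
\begin{enumerate}
\item[(E1)] The next $\ell$ steps contain no visit with probability at most $e^{-10\Theta/\alpha}$.
\item[(E2)] If $x_k\in\cN_i$ and $j\ne i$, the probability of reaching $\cN_j$ within $\ell$ steps lies between $e^{-(V_{ij}+\tau)/\alpha}$ and $e^{-(V_{ij}-\tau)/\alpha}$.
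\item[(E3)] If $x_k\in\cN_i$, then $x_k,\ldots,x_{k+\ell}$ meet $F$ with probability at most $e^{-(V(Z_i,F)-\tau)/\alpha}$, and meet $O$ with probability at least $e^{-(V(Z_i,O)+\tau)/\alpha}$.
\end{enumerate}
Indeed, take the radius $r$ of the neighborhoods so small that the segments of length $r$ in Lemma \ref{lem:3}(b) cost at most $\tau/4$. From each point of a finite $r$-net of $\cN_i$, choose regular paths to each $Z_j$ and to $O$ that are optimal up to $\tau/4$. Let $T$ exceed their durations, including an initial segment, and also the time in Lemma \ref{lem:3}(c) for $r/2$ and $B=11\Theta$. A sequence of runs violating (E1)--(E3) would have a subsequence with convergent starting points, contradicting Lemma \ref{lem:4}.

\begin{lem}\label{lem:5}
Consider a truncated run with sufficiently small $\alpha,\varrho$ and a stopping time $\sigma\le M$. Let $\nu_i$ be the expected number of visits $k<\sigma$ with label $i$, and put $z_i:=W_i+\alpha\log\nu_i$. For every nonempty set $B$ of labels,
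\[
\max_iz_i\le\max\Big\{\theta,\ \max_{j\in B}z_j\Big\}+3J\tau .
\]
Here $\theta=0$ if time zero is a visit with label in $B$, and $\theta=\Theta$ otherwise.
\end{lem}

\begin{proof}
Let $A$ be the complement of $B$, which we may assume to be nonempty. Choose $i\in A$ and $j\in B$ with $W_i+V_{ij}=\Gamma(A)$. Group the visits into maximal strings of successive visits with labels in $A$, and let $Q$ count the strings that start before $\sigma$. Each string contains at most $\ell$ times from which $\cN_j$ is reached within $\ell$ steps. By (E2),
\[
\nu_ie^{-(V_{ij}+\tau)/\alpha}\le\ell\,\E Q.
\]
Every string, except possibly an initial one when $\theta=\Theta$, directly follows a visit before $\sigma$ with label in $B$. Either it starts within $\ell$ steps of that visit, or the event in (E1) occurs. Therefore,
\[
\E Q\le1_{\{\theta=\Theta\}}+\sum_{j'\in B,\ i'\in A}\nu_{j'}e^{-(V_{j'i'}-\tau)/\alpha}+Me^{-10\Theta/\alpha}.
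\]
By \eqref{balance}, $W_{j'}+V_{j'i'}\ge\Gamma(A)$. Also, $\Gamma(A)\le\Theta$. Combining the two bounds and multiplying by $e^{\Gamma(A)/\alpha}$ gives $z_i\le\max\{\theta,\max_Bz_j\}+3\tau$ for small $\alpha$. Add $i$ to $B$ and repeat.
\end{proof}

Both theorems follow once their bounds are proved along every sequence of runs and times $n$ for which
\[
\alpha:=\alpha_n\to0,\qquad n\ge e^{C_0/\alpha},\qquad\max_{n/2\le k\le2n}|\alpha_k/\alpha-1|\to0 .
\]
On $[n/2,2n]$, the bias corrections tend uniformly to one. By \eqref{trunc}, on any subinterval of length at most $(J+2)M$, Algorithm \ref{algo:1} agrees with a truncated run having $\varrho\to0$, except on an event whose probability $\pi$ satisfies $\alpha\log\pi\to-\infty$. It therefore suffices to prove bounds for truncated runs, uniformly in their initial states.

\medskip\noindent\emph{Lower bound.}
Take $\sigma=M$. By (E1), $\sum_i\nu_i\ge M/(4\ell)$, so $\max_iz_i\ge3\Theta-\tau$. Lemma \ref{lem:5} with $B=\{j\}$ gives $z_j\ge3\Theta-(3J+1)\tau$ for every $j$. By (E3),
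\[
\sum_{k<M+\ell}\PP(x_k\in O)\ge\max_j\frac{\nu_j}{\ell+1}e^{-(V(Z_j,O)+\tau)/\alpha}\ge Me^{-(\inf_OU+C\tau)/\alpha}.
\]
Sum over disjoint intervals of length $M+\ell$ in $[n,2n)$, and let $\tau\to0$.

\medskip\noindent\emph{Upper bound.}
Order the labels so that $0=W_1\le\cdots\le W_J$. We show by induction that
\begin{equation}\label{induction}
\PP(x_k\in\cN_i)\le e^{-(W_i-4Ji\tau)/\alpha}\qquad(k\ge iM).
\end{equation}
This is trivial for $i=1$. For $i>1$, put $B=\{1,\ldots,i-1\}$. By (E1), outside an event of probability at most $e^{-\Theta/\alpha}$, every $\ell$ consecutive times in $(k-M,k]$ contain a visit. Assume this and $x_k\in\cN_i$. When restarting the run below, let $\sigma$ be the first positive time with label in $B$, capped at $M$.

First, suppose that $(k-M,k]$ contains no label in $B$. Restart at $k-M$. There are at least $M/(2\ell)$ visits before $\sigma$. Since $\nu_j\le1$ for $j\in B$, Lemma \ref{lem:5} bounds their expected number by $Je^{(\Theta+3J\tau)/\alpha}$. By Markov's inequality, this case has probability at most $e^{-\Theta/\alpha}$.

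Otherwise, let the last visit with label in $B$ occur at $k-t$, where $1\le t<M$, and have label $j$. Restart there. Before $\sigma$, there are at least $t/\ell$ visits with labels outside $B$. Now $z_j=W_j$, and the other labels in $B$ have no visits before $\sigma$. Lemma \ref{lem:5} gives $\sum_{l\ge i}\nu_l\le Je^{(W_j-W_i+3J\tau)/\alpha}$. Markov's inequality yields
\[
\PP(x_k\in\cN_i)\le2e^{-\Theta/\alpha}+\sum_{t=1}^{M-1}\sum_{j<i}\PP(x_{k-t}\in\cN_j)\frac{J\ell}{t}e^{(W_j-W_i+3J\tau)/\alpha}.
\]
Since $\ell\sum_{t<M}1/t=O(\alpha^{-2})$, this proves \eqref{induction}.

Finally, let $k=(J+1)M$ correspond to time $n$. By (E1), (E3), and \eqref{induction},
\[
\PP(x_k\in F)\le e^{-10\Theta/\alpha}+\sum_{t=0}^{\ell}\sum_i\PP(x_{k-t}\in\cN_i)e^{-(V(Z_i,F)-\tau)/\alpha}\le e^{-(\inf_FU-C\tau)/\alpha}.
\]
Letting $\tau\to0$ completes both proofs. \qed

\subsection{Proof of Proposition \ref{prop:1}}

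Along a Lipschitz curve in $X^\star$, we have $\dot\phi_i=0$ almost everywhere on $\{\partial_if(\phi)\ne0\}$, because $\phi_i$ is then an endpoint of its interval. Thus, (A4) implies that $f$ takes a constant value $f_i$ on each component $Z_i$.

\begin{lem}\label{lem:6}
Suppose that (A4) holds, $\Lambda$ is admissible, and
\begin{equation}\label{sign}
L(x,w)=0\ \text{ and }\ \partial_if(x)\ne0\quad\Longrightarrow\quad w_i\,\partial_if(x)>0.
\end{equation}
Then $f$ is nonincreasing along zero-cost paths, (A3)(ii) holds with $Z=X^\star$, and $V(x,y)=0$ implies $f(y)\le f(x)$.
\end{lem}

\begin{proof}
On a zero-cost path, every term $\partial_if(\phi)\dot\phi_i$ is nonpositive almost everywhere. If all terms vanish, \eqref{path} and \eqref{sign} give $\phi\in X^\star$. If an infinite zero-cost path stayed away from $X^\star$, a limit of its time shifts would be a zero-cost path outside $X^\star$ with $f$ constant. This is impossible.

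If $f(y)>f(x)$, choose a nondegenerate interval $[s,s']\subset(f(x),f(y))$ containing no $f_i$. Every path from $x$ to $y$ has a piece in $f^{-1}([s,s'])$ going from level $s$ to level $s'$. If the costs of these pieces tended to zero, Lemma \ref{lem:3}(a) and (c) would give a zero-cost path on which $f$ increases.
\end{proof}

In coordinate $i$ of \eqref{field}, consider the $r$th summand of the numerator and condition on all other samples. The resulting term is a nonnegative multiple of $h(\G_i(x,\xi_r))$, where $h(t)=t/(\sqrt{ct^2+s}+\epsilon)$ and $s\ge0$. The multiple is positive for $r=0$. Since $h$ is odd and strictly increasing, symmetry gives
\[
\operatorname{sign}a_i(x)=\operatorname{sign}\partial_if(x).
\]
Thus, \eqref{sign} holds. If $X^\star$ is finite, (A3) follows.

If the coordinates are independent, then $\Lambda=\sum_i\Lambda^{[i]}(x,p_i)$, and $L$ splits in the same way. Suppose that $\partial_if(x)=0$. Given the magnitudes $|g_{k,i}|$, the sum $\sum_ku_{k,i}$ is a sum of independent signs with coefficients at least $(1-\beta)|g_{k,i}|/(\sqrt{v_{k,i}}+\epsilon)$. Let $v^\infty:=(1-\delta)\sum_r\delta^r\G_i(x,\xi_r)^2$. Jensen's inequality and (C4) give
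\begin{equation}\label{cosh}
\Lambda^{[i]}(x,p)\ge\E\log\cosh\frac{p(1-\beta)|\G_i(x,\xi_0)|}{\sqrt{v^\infty}+\epsilon}>0\qquad(p\ne0).
\end{equation}
By compactness and convexity, for every $\eta>0$ we have $L^{[i]}(x,w)\le\eta|w|$ for small $|w|$, uniformly on $\{\partial_if=0\}$. Traverse a Lipschitz curve in $X^\star$ slowly. Use $w_i=-\dot\phi_i$ where $\partial_if=0$, and $w_i=a_i(\phi)$ elsewhere. This is a path whose cost is at most $\eta$ times its $\ell^1$ length. Hence, (A3)(i) holds.

Now let $U(x)=0$, so that $W_i=V(Z_i,x)=0$ for some $i$. Then $f(x)\le f_i$. If $x$ is not a local minimizer, there are points $y_k\to x$ with $f(y_k)<f_i$. Zero-cost paths from them approach components with values below $f_i$. Passing to a subsequence gives a label $j$ with $f_j<f_i$ and $V_{ij}=0$. For $A=\{l\colon f_l<f_i\}$, the right-hand minimum in \eqref{balance} is then zero, while the left-hand minimum is positive by Lemma \ref{lem:6}. This is a contradiction.

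Finally, the function inside the expectation in \eqref{gap} is continuous in $x_n$ and vanishes on $X^\star\supset X^\sharp$. Theorem \ref{thm:1} gives \eqref{gap}. \qed

\subsection{Proof of Theorem \ref{thm:3}}

Condition (C4) holds for small $\lambda$ in (i) and for all $\lambda$ in (ii). Thus, Proposition \ref{prop:1} applies. We have $\Lambda(x,p)=\sum_i\psi(\lambda\partial_if(x),p_i)$, where $\psi(b,p)$ is the limit \eqref{Lambda} for scalar gradients $b+\zeta_k$. In each part, we find a scaling limit of $\psi$ and apply Lemma \ref{lem:3}(d). Uniform convergence of $V$ implies that of $U$ and preserves \eqref{down}.

\medskip\noindent\emph{Part (i): expansion of $\psi$.}
Let $|b|\le1$ and extend $(\zeta_k)$ to negative indices. Use the stationary versions of $m_k,v_k,u_k$. By \eqref{lip}, this changes $\sum_{k=0}^{K-1}u_k$ by at most $C\log(2+v_{-1})$. This bound has all exponential moments and is independent of $(\zeta_k)_{k\ge0}$, so $\psi$ is unchanged.

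Call a bounded stationary sequence $y_k=y(\zeta_k,\zeta_{k-1},\ldots)$ \emph{fading} if changing the inputs to $\zeta'_j$ changes $y_k$ by at most $C\sum_{r\ge0}\delta^{r/2}|\zeta_{k-r}-\zeta'_{k-r}|$. By \eqref{lip}, $u_k$ is fading, uniformly in $b$. We use Gordin's martingale decomposition \cite{gordin}. With $\E_k$ denoting conditioning on $(\zeta_j)_{j\le k}$, set
\[
d_k:=\sum_{r\ge0}(\E_k-\E_{k-1})y_{k+r},\qquad\rho_k:=\sum_{r\ge1}(\E_ky_{k+r}-\E y_0).
\]
Then $y_k-\E y_0=d_k+\rho_{k-1}-\rho_k$. Since $\sum_r\min\{1,\delta^{r/2}t\}\le C\log(2+t)$,
\[
|d_k|\le C\log(2+|\zeta_k|),\qquad|\rho_k|\le C\log\Big(2+\sum_{r\ge0}\delta^{r/2}|\zeta_{k-r}|\Big).
\]
Both bounds have all exponential moments. For $|p|\le1$, it follows that
\[
l_k(p):=\log\E_{k-1}e^{pd_k}=\tfrac12p^2s_k+O(|p|^3),\qquad s_k:=\E_{k-1}d_k^2\le C,
\]
with a deterministic bound on the remainder. Applying the Cauchy--Schwarz inequality to remove the terms $\rho_k$, we obtain, for every fading sequence,
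\begin{equation}\label{fading}
\limsup_{K\to\infty}\frac1K\log\E\exp\Big(t\sum_{k<K}(y_k-\E y_0)\Big)\le Ct^2\qquad(|t|\le1/2).
\end{equation}

Now take $y_k=u_k$. A change of the inputs before time $k$ changes $d_k$ by at most $C\sum_{r\ge1}\delta^{r/2}|\zeta_{k-r}-\zeta'_{k-r}|$. Hence, $s_k$ is also fading. Put $\Sigma_b^2:=\E s_0$ and $S:=\sum_{k<K}d_k$. Since $\E\exp(pS-\sum_kl_k(p))=1$, H\"older's inequality with conjugate exponents $r,r'$ gives
\[
\Big(\E e^{-r'\sum_kl_k(p/r)}\Big)^{-r/r'}\le\E e^{pS}\le\Big(\E e^{(r'/r)\sum_kl_k(rp)}\Big)^{1/r'}.
\]
Apply \eqref{fading} to $s_k$, and use H\"older's inequality once more for $\rho_{-1}-\rho_{K-1}$. For each $r>1$ and small $|p|$, uniformly in $b$,
\[
\frac{\Sigma_b^2p^2}{2r^2}-C_r|p|^3\le\psi(b,p)-p\,\E u_0\le\frac{r^2\Sigma_b^2p^2}2+C_r|p|^3 .
\]
Dominated convergence gives $\Sigma_b^2\to\Sigma^2:=\Sigma_0^2$ as $b\to0$, and \eqref{cosh} gives $\Sigma^2>0$.

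The variable $u_0$ is uniformly Lipschitz in $b$. It is almost surely differentiable at $b=0$, where $v_0>0$. With $\tilde m:=(1-\delta)\sum_r\delta^r\zeta_{-r}$, the derivative of its mean there is
\[
\mu=\E\Big[\frac1{\sqrt{v_0}+\epsilon}-\frac{m_0\tilde m}{\sqrt{v_0}(\sqrt{v_0}+\epsilon)^2}\Big]\ge\E\Big[\frac{\epsilon}{(\sqrt{v_0}+\epsilon)^2}\Big]>0.
\]
Here we used symmetry: given all $|\zeta_j|$, the mean of $m_0\tilde m$ contains only diagonal terms and is at most $v_0$. We conclude that
\[
\lambda^{-2}\psi(\lambda b,\lambda p)\to\mu bp+\Sigma^2p^2/2\quad\text{locally uniformly as }\lambda\to0.
\]

\medskip\noindent\emph{Part (i): the limiting energy.}
By a change of time, the function $\lambda^{-2}\Lambda(x,\lambda p)$ has transition costs $\lambda^{-1}V_\lambda$. Its limit is admissible, with $L(x,w)=\|w-\mu\nabla f(x)\|^2/(2\Sigma^2)$. Lemma \ref{lem:6} and slow traversal of curves in $X^\star$ show that (A3) holds for the limit.

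For a path, put $\mathsf n:=-\dot\phi-w\in N_X(\phi)$. Then $\ip{\mathsf n}{\dot\phi}=0$ almost everywhere. The reversed curve is a path with $w^-=\dot\phi-\mathsf n$, and
\[
\|w-\mu\nabla f\|^2-\|w^--\mu\nabla f\|^2=4\mu\,\frac d{dt}f(\phi).
\]
Thus, \eqref{reversible} applies with $\Phi=\kappa_0f$, where $\kappa_0=2\mu/\Sigma^2$. This proves the stated limit. Since $X_\lambda^\sharp\subset X^\star$ and $f(X^\star)$ is finite, the last assertion of (i) follows.

\medskip\noindent\emph{Part (ii): the limit of $\psi$.}
The function $\psi_q$ is convex and $\bar u$-Lipschitz in $p$, and it vanishes at $p=0$. Scaling the sequences in \eqref{psiq}, and testing constant sequences, gives
\begin{equation}\label{properties}
\begin{gathered}
\psi_q(tb,t^qp)=t^q\psi_q(b,p)\quad(t>0),\qquad\psi_q(-b,-p)=\psi_q(b,p),\\
\psi_q(b,p)\ge\max\{|p|-|b|^q,\ p\operatorname{sign}b\}.
\end{gathered}
\end{equation}
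We show that, whenever $\lambda\to\infty$ and $b_\lambda\to b$,
\begin{equation}\label{limitq}
\lambda^{-q}\psi(\lambda b_\lambda,\lambda^qp)\to\psi_q(b,p).
\end{equation}
Together with the Lipschitz bound in $p$, this implies local uniform convergence and continuity of $\psi_q$. By symmetry, assume $p\ge0$. Divide the gradients by $\lambda$, so that they are $b_\lambda+\zeta_k/\lambda$ and the stabilizer is $e:=\epsilon/\lambda$. Write $u_k^e$ for the corresponding updates. Until \eqref{limitq} is proved, constants without subscripts do not depend on $e$.

For the lower bound, fix a periodic sequence $g$ of nonzero numbers and a small $\eta>0$. Symmetry and the tail assumption give
\[
\PP(|b_\lambda+\zeta_k/\lambda-g_k|<\eta)\ge\exp\big(-\lambda^q(|g_k-b|^q+o(1))\big).
\]
If these events all occur, the second moment is bounded away from zero. After a fixed number of steps, $u_k^e$ then differs from $u_k^0$ by a quantity that tends to zero with $\eta$ and $e$. Restrict the expectation in \eqref{Lambda} to these events. Let $K\to\infty$, then $\lambda\to\infty$, and then $\eta\to0$. Taking the supremum over $g$ proves the lower bound.

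For the upper bound, fix $\eta\in(0,1/6)$. Choose $\theta>0$ such that
\[
(1-\eta)|s|^q\ge(1-2\eta)|s'|^q-\eta\qquad\text{whenever }|s-s'|\le3\theta,
\]
and suppose that $|b_\lambda-b|\le\theta$. Given any real numbers $g_0,\ldots,g_{K-1}$, reverse the signs of those in $[-\theta,0)$. This leaves every $v_k$ unchanged and cannot decrease any $m_k$. Replace zero entries by positive numbers at most $\theta$, so small that $\sum_ku_k^e$ changes by at most one. Call the result $g'$, and extend it periodically. By \eqref{lip}, passing to the periodic moments changes $p\sum_ku_k^e$ by at most
\[
Cp\log\big(2+\max_k|g'_k|/e\big)\le\eta\sum_k|g_k'-b|^q+C_{e,\eta}.
\]

Every negative entry of $g'$ has magnitude greater than $\theta$. Also, the periodic second moment satisfies $\sqrt{v_k}\ge\sqrt{1-\delta}\,\delta^{r/2}|g'_{k-r}|$. Hence, for the periodic moments,
\[
u_k^e-u_k^0=\frac{-m_k}{\sqrt{v_k}}\cdot\frac e{\sqrt{v_k}+e}\le C\sum_{r\ge0}\Big(\frac\beta{\sqrt\delta}\Big)^r\min\Big\{1,\frac{Ce}{\theta\delta^{r/2}}\Big\}.
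\]
The right-hand side tends to zero as $\lambda\to\infty$, independently of $g'$ and $K$. Combining these estimates with \eqref{psiq}, we obtain for the original finite sequence
\[
p\sum_{k<K}u_k^e-(1-\eta)\sum_{k<K}|g_k-b_\lambda|^q\le K\Big[(1-3\eta)\,\psi_q\Big(b,\frac p{1-3\eta}\Big)+\eta+o(1)\Big]+C_{e,\eta}.
\]
Substitute $g_k=b_\lambda+\zeta_k/\lambda$, multiply by $\lambda^q$, and take exponential moments. Since $\E e^{(1-\eta)|\zeta|^q}<\infty$, letting $K\to\infty$, then $\lambda\to\infty$, and then $\eta\to0$ proves \eqref{limitq}.

\medskip\noindent\emph{Part (ii): the limiting energy.}
The function $\lambda^{-q}\Lambda(x,\lambda^qp)$ has transition costs $\lambda^{-q}V_\lambda$. Its limit is admissible by \eqref{properties}. To apply Lemma \ref{lem:3}(d), we verify (A3) for this limit. Let $\psi_q^*$ be the convex conjugate of $\psi_q$ in $p$. By \eqref{properties},
\begin{equation}\label{conjugate}
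\psi_q^*(tb,w)=t^q\psi_q^*(b,w)\ \ (t>0),\qquad\psi_q^*(b,\operatorname{sign}b)=0,\qquad\psi_q^*(0,w)=0\ \ (|w|\le1).
\end{equation}
Thus, Lipschitz curves in $X^\star$ can be traversed at zero cost, which gives (A3)(i).

Choose $c>0$ so small that $|g_{k-r}-1|\le c\delta^{-r/4}$ for all $r\ge0$ implies $|m_k-1|\le1/2$ and $|\sqrt{v_k}-1|\le1/2$. Then $u_k^0\ge1/3$. An entry $g_j$ violates the condition for at most $C|g_j-1|^q$ values of $r$. Summation over a period gives
\[
\sum_ku_k^0\ge K/3-C\sum_k|g_k-1|^q.
\]
Hence, $\psi_q(1,-p)\le-p/3$ for small $p>0$. In particular, $\psi_q^*(1,w)=0$ implies $w\ge1/3$. Scaling and symmetry give \eqref{sign}, and Lemma \ref{lem:6} gives (A3)(ii). This proves $\lambda^{-q}U_\lambda\to U^{(q)}$.

Let $d=1$, and put
\[
\kappa_q:=\max\{p\ge0\colon\psi_q(1,-p)\le0\}=\inf_{s>0}\psi_q^*(1,-s)/s .
\]
The equality follows from convex duality, and the preceding bounds give $\kappa_q\in(0,1]$. Along every path, $L(\phi,w)\ge-\kappa_q(f'(\phi))_+^q\,w$ and $L\ge0$. Since $\dot\phi\in\{-w,0\}$, we obtain $V(x,y)\ge\kappa_q\int_x^y(f')_+^q$ for $x<y$. Equality follows by moving right at unit speed where $f'\le0$ and at a nearly minimizing speed $s$ where $f'>0$. Likewise, $V(y,x)=\kappa_q\int_x^y(f')_-^q$. Now \eqref{reversible} gives \eqref{one}. \qed

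\subsection{Proof of Proposition \ref{prop:2}}

The stationary set consists of the centers $c_j$ and the plateau $Z_0:=\{x\in X\colon f(x)=0\}$. Thus, (A4) holds, and the first assertion follows from Theorem \ref{thm:3}(i). For the second, it suffices to show that $U^{(q)}$ is positive on all components except the asserted center, because $X_\lambda^\sharp$ is a nonempty subset of $X^\star$.

For $d=1$, the function $\Phi_q$ is constant on $Z_0$ and is lower at $c_j$ by $D_j^qr_j^{1-q}\int_0^1(\chi')^q$. The assertion follows from \eqref{one}.

For $d\ge2$, the plateau is a single component. For every $\lambda$, a zero-cost path starting inside ball $j$ approaches $c_j$, since $f$ cannot increase along it. Thus, $V(Z_0,c_j)=0$, and this remains true for the limiting costs.

Stop a path from $c_j$ when it first reaches $Z_0$, and divide its displacement from $c_j$ and its time by $r_j$. By \eqref{conjugate}, the limiting costs satisfy
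\[
E_j:=V(c_j,Z_0)=\kappa\,(D_j/r_j)^q\,r_j ,
\]
where $\kappa$ is the corresponding cost for a well of depth one and radius one. Lemma \ref{lem:6} gives $\kappa>0$. Every path from $c_j$ to another component meets $Z_0$, so every edge leaving $c_j$ has weight $E_j$. A tree directed toward $c_j$ therefore has weight $\sum_{k\ne j}E_k$, and one directed toward $Z_0$ has weight $\sum_kE_k$. Consequently, $U^{(q)}(c_j)=\max_kE_k-E_j$, and $U^{(q)}=\max_kE_k$ on $Z_0$. This proves the assertion. \qed

\end{document}
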